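\documentclass[conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{booktabs}
\usepackage{bm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ba}{\bm{a}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\ent}{\mathsf{h}}

\begin{document}

\title{The Minimax Cost of Hidden Actions in Multi-Agent Bandits with Heavy-Tailed Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a cooperative multi-agent bandit, $M$ players who cannot communicate each choose one coordinate of one of $N$ joint arms. Feng et al.\ study this model for rewards with a finite moment of order $1+\varepsilon$. When actions are hidden and each player draws its own reward, they prove an $O(\log^2T)$ regret bound whose additive term is exponential in a power of the inverse gap. For that setting we give a deterministic protocol with worst-case regret $O(N^{\varepsilon/(1+\varepsilon)}T^{1/(1+\varepsilon)})$ once $T\ge N\log^5(eN)$. The constant depends only on $\varepsilon$. We prove a lower bound that matches this rate within $O((\log\log N)^2)$, and within $O((\log M)^{1/(1+\varepsilon)})$ when each player has $M^{O(1)}$ actions. With observed actions, the minimax regret is smaller than this rate by a factor $\Theta(M^{\varepsilon/(1+\varepsilon)})$. Hiding the actions therefore costs a factor polynomial in the number of players: in the worst case, $M$ private reward streams are worth little more than one.
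\end{abstract}

\section{Introduction}

A multi-armed bandit learner chooses one of $N$ arms in each of $T$ rounds and sees a noisy reward for that arm only. The optimal regret is logarithmic in $T$ on a fixed instance~\cite{lai}. In the worst case over instances with bounded rewards it has order $\sqrt{NT}$~\cite{auer,moss}. A team of $M$ players who each draw a separate reward collects $M$ times as much data as a single learner. Whether the team can use these data depends on what its members see of one another.

Chang, Jafarnia-Jahromi and Jain~\cite{cjj} introduced the model in which the arm is a joint action and the players cannot communicate. Observed actions with private rewards were treated further in~\cite{changlu}. Recent papers consider Bernoulli rewards~\cite{nguyen}, Lipschitz rewards~\cite{parada} and the identification of the best arms~\cite{xu}. For hidden actions with private bounded rewards, \cite{parada} works with a bound of order $\sqrt{NT}\log T$, which it attributes to~\cite{cjj}. The lower bound stated in~\cite{xu} is the same for every information structure. Collision models~\cite{sicmmab,bbs} form a separate line, in which each player is paid for its own arm.

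For a single learner whose rewards have only a moment of order $1+\varepsilon$, Bubeck, Cesa-Bianchi and Lugosi~\cite{bcl} gave robust index policies and a lower bound of order $N^{\varepsilon/(1+\varepsilon)}T^{1/(1+\varepsilon)}$. Wei and Srivastava~\cite{wei} attained this order, and Agrawal, Juneja and Koolen~\cite{ajk} attained the optimal constant on fixed instances. Heavy-tailed agents who may exchange messages are studied in~\cite{dubey}.

The closest work to ours is that of Feng, Parada, Jiang, Yi and Chang~\cite{feng}, who combine heavy tails with three information structures, called Problems~A, B and~C. In Problem~C, actions are hidden and rewards are private. Their Theorem~3 uses the deterministic exploration of~\cite{vakili} and bounds the regret by $O(N\log^2T)$ plus a term exponential in $\Delta_{\min}^{-(1+\varepsilon)/\varepsilon}$. This bound requires a unique optimum, and it becomes vacuous for gaps of order $(\log T)^{-\varepsilon/(1+\varepsilon)}$. They ask for lower bounds that would show what Problem~C really costs. We address that question for the worst-case regret.

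\textbf{Our contributions.} Write $\rho=\varepsilon/(1+\varepsilon)$ and $\Phi=N^\rho T^{1-\rho}$. Table~\ref{tab:summary} compares the three problems.
\begin{itemize}
\item Theorem~\ref{thm:upper} gives a deterministic protocol for Problem~C with regret $O(\Phi)$ on every instance, including those with ties. Logarithms matter here: since $\log T\ge\log N\ge M\log2$, a single one would outweigh the whole benefit of $M$ reward streams. As a by-product, the regret is $O(\log T)$ when the optimum is unique.
\item Theorem~\ref{thm:lower} shows that no protocol does much better, even with shared randomness. The usual change of measure gives only $M^{-\rho}\Phi$. The new ingredient is an inequality showing that separate players cannot steer toward an arm whose \emph{pooled} likelihood ratio is large.
\item Theorem~\ref{thm:B} shows that $M^{-\rho}\Phi$ is the minimax order with observed actions. For action sets of size $M^{O(1)}$, Problems~B and~C thus differ by a factor $M^{\rho-o(1)}$.
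\end{itemize}
Several tools are borrowed. The clipped mean comes from~\cite{bcl,wei}, and our confidence levels follow MOSS~\cite{moss}. Spending more effort on the later rounds of a tournament is an idea of~\cite{feige,evendar}. Statistics are encoded in actions in~\cite{sicmmab,parada}. Rules in which a player reacts only to its own payoff and a private benchmark appear in~\cite{marden}. Our hard instances have one good arm, as in~\cite{auer,bcl}.

\begin{table}[t]
\caption{Regret for $T\ge N\log^5(eN)$. The factor $J$ of~\eqref{eq:J} is bounded when each player has $M^{O(1)}$ actions.}
\label{tab:summary}
\centering
\begin{tabular}{lccc}
\toprule
& \textbf{Prob.\ A} & \textbf{Prob.\ B} & \textbf{Prob.\ C}\\
\midrule
Actions & hidden & observed & hidden\\
Rewards & common & private & private\\
Fixed instance~\cite{feng} & $\log T$ & $\log T$ & $\log^2T$\\
Minimax, upper & $\Phi$ & $M^{-\rho}\Phi$ & $\Phi$\\
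Minimax, lower & $\Phi$ & $M^{-\rho}\Phi$ & $\frac{\Phi}{J\log^{1-\rho}(eM)}$\\
Proved in & \cite{bcl,wei} & Thm.~\ref{thm:B} & Thms.~\ref{thm:upper},~\ref{thm:lower}\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

\subsection{Heavy-tailed bandits}

Arm $\ba\in\mathcal A$ has reward law $\nu_{\ba}$ and mean $\mu_{\ba}$. Fix an optimal arm $\ba^\star$, with mean $\mu^\star$, and put $\Delta_{\ba}=\mu^\star-\mu_{\ba}$. If $n_{\ba}(T)$ counts the pulls of $\ba$, the regret is
\[
R_T=\sum_{\ba}\Delta_{\ba}\,\E[n_{\ba}(T)].
\]
For known $\varepsilon\in(0,1]$ and $v>0$ we assume that every arm satisfies
\begin{equation}\label{eq:moment}
\E_{X\sim\nu_{\ba}}|X|^{1+\varepsilon}\le v.
\end{equation}
This is the condition under which~\cite{bcl} analyzes the truncated mean used in~\cite{feng}. The latter paper states a bound on the centered moment. That version implies~\eqref{eq:moment}, with a larger $v$, when the means are bounded, and without any restriction on the means the worst-case regret is infinite. Conversely, \eqref{eq:moment} bounds the centered moment by $4v$, so our lower bounds hold under either condition.

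We measure rewards in units of $v^{1/(1+\varepsilon)}$. Thus $v=1$ and all gaps are at most $2$. We put $q=1/\rho\ge2$. The letter $C$ denotes constants that depend only on $\varepsilon$, and $c$ denotes positive absolute constants. Both may change from line to line.

\subsection{Multi-agent extension}

Player $i\le M$ has an action set $\mathcal A_i$ of size $K_i\ge2$. We write $\mathcal A=\prod_i\mathcal A_i$, $N=\prod_iK_i$ and $K=\max_iK_i$. The players know $T$ and fix a protocol in advance. In each round they choose their coordinates simultaneously, and they send no messages.

In \emph{Problem~A}, one reward is drawn from the joint arm and shown to everybody, while actions are hidden. In \emph{Problem~B}, each player receives its own independent draw and sees the joint arm. In \emph{Problem~C}, each player receives its own independent draw and sees nothing else.

The minimax regrets $\cR^A_T,\cR^B_T,\cR^C_T$ are the infima over protocols of the supremum of $R_T$ over instances satisfying~\eqref{eq:moment}. Our protocols are deterministic. Our lower bounds allow private and shared randomness.

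\subsection{Robust partial sums}

For $\alpha,\delta\in(0,1]$, let $[x]_\alpha$ be $x$ clipped to $[-\Gamma,\Gamma]$, where $\Gamma=(4/\alpha)^{1/\varepsilon}$. Put
\[
n(\alpha,\delta)=\lceil(2\Gamma/\alpha)\log(2/\delta)\rceil\le C\alpha^{-q}\log(2/\delta).
\]

\begin{lemma}\label{lem:clip}
Let $X_1,\dots,X_n$ be adapted, with $n\ge n(\alpha,\delta)$. Suppose that their conditional laws satisfy~\eqref{eq:moment} and have means $m_1,\dots,m_n$. Then
\[
\Err=\frac1n\max_{s\le n}\Big|\sum_{r\le s}([X_r]_\alpha-m_r)\Big|
\]
satisfies $\Pr(\Err>\alpha)\le\delta$ and $\E(\Err-\alpha)_+\le\alpha\delta$.
\end{lemma}

\begin{proof}
Clipping moves a conditional mean by at most $\Gamma^{-\varepsilon}=\alpha/4$. The clipped second moment is at most $\Gamma^{1-\varepsilon}=\Gamma\alpha/4$. Since $e^x\le1+x+x^2$ on $[-1,1]$, both processes
\[
\exp\Big(\Gamma^{-1}\Big(\pm\sum_{r\le s}([X_r]_\alpha-m_r)-s\alpha/2\Big)\Big)
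\]
are supermartingales. For $x\ge0$, Ville's maximal inequality gives
\[
\Pr(\Err>\alpha(1+x))\le2e^{-(n\alpha/\Gamma)(1/2+x)}\le\delta e^{-x}.
\]
Take $x=0$ for the first claim and integrate for the second.
\end{proof}

\section{Problem~A: Common Rewards, Unobserved Actions}

With a common reward, every player can run the same deterministic single-agent policy and so reconstruct the joint arm~\cite{cjj,feng}. Robust MOSS is such a policy. Under~\eqref{eq:moment} its regret is at most $C\Phi$ for $T\ge N$~\cite{wei}. The matching lower bound is from~\cite{bcl}. We record a version with several samples per round.

\begin{lemma}\label{lem:pool}
For $T\ge N$, a single learner who sees $m$ independent rewards per round has worst-case regret at least $c\,m^{-\rho}\Phi$.
\end{lemma}

\begin{proof}
Let $p=N/(4mT)$. In instance $0$, all rewards are zero. Instance $\ba$ differs only in that arm $\ba$ pays $p^{-1/(1+\varepsilon)}$ with probability $p$, so its gaps are $p^\rho$. Couple the two runs until the first nonzero reward. They separate with probability at most $mp\,\E_0n_{\ba}(T)$. Hence
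\[
\frac1N\sum_{\ba}\E_{\ba}n_{\ba}(T)\le\frac TN+T\,\frac{mpT}{N}\le\frac{3T}4 .
\]
Some instance therefore has regret at least $Tp^\rho/4$.
\end{proof}

Thus $\cR^A_T$ has order $\Phi$, and both $\cR^B_T$ and $\cR^C_T$ are at least $cM^{-\rho}\Phi$.

\section{Problem~B: Independent Rewards, Observed Actions}

A player whose actions are visible can broadcast one bit per round. Algorithm~\ref{alg:B} uses these bits to pool the samples in a batched form of MOSS. Its parameters are $\kappa=\lceil\rho\log_2(MT/N)\rceil$ and
\[
\eta_k=2^{-\min(k,\kappa)},\qquad
\delta_k=\begin{cases}4^{k-\kappa},&k\le\kappa,\\ \exp(-2^{k-\kappa}),&k>\kappa,\end{cases}
\]
with batch lengths $n_k=\lceil n(\eta_k,\delta_k)/M\rceil$ for $k\ge0$.

\begin{algorithm}[t]
\caption{\texttt{mRMOSS-B}}\label{alg:B}
\begin{algorithmic}[1]
\STATE Give every joint arm the index $\infty$.
\WHILE{rounds remain}
\STATE Select the first arm of largest index. Let $k$ be the number of its earlier selections. Play it $n_k$ times.
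\STATE Each player averages its values $[X]_{\eta_k}$, rounds to a multiple of $\eta_k$, and spells the result in a fixed-length binary code using two of its actions.
\STATE Set the index to the mean of the $M$ results plus $2\eta_k$.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:B}
For $T\ge N$, \texttt{mRMOSS-B} satisfies
\[
R_T\le CM^{-\rho}\Phi+CN\log^2T .
\]
\end{theorem}

\begin{proof}
\emph{Step~1: Indices.} Draw the rewards of all batches in advance. Let $X_{\ba,k}=(\Err-\eta_k)_+$ for the $Mn_k$ rewards in batch $k$ of arm $\ba$. By Lemma~\ref{lem:clip}, $\E X_{\ba,k}\le\eta_k\delta_k$. The resulting index lies in $[\mu_{\ba}-X_{\ba,k},\,\mu_{\ba}+4\eta_k+X_{\ba,k}]$. Put $D=\sum_kX_{\ba^\star,k}$, so that $\E D\le3\eta_\kappa$. The index of $\ba^\star$ is always at least $\mu^\star-D$. Hence batch $k+1$ of $\ba$ is played only if
\[
\Delta_{\ba}\le D+4\eta_k+X_{\ba,k}.
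\]

\emph{Step~2: Sampling cost.} The expected regret of all batches is therefore at most
\[
2Nn_0+7T\eta_\kappa+4N\sum_{k<\kappa}\eta_kn_{k+1}+N\sum_{k\ge0}\eta_k\delta_kn_{k+1}.
\]
We have $n_k\le1+C\eta_k^{-q}\log(2/\delta_k)/M$. Since $q\ge2$, the total is at most $C(T\eta_\kappa+N\eta_\kappa^{1-q}/M+N)\le C(M^{-\rho}\Phi+N)$.

\emph{Step~3: Signaling cost.} A broadcast takes at most $C(\kappa+1)\le C\log T$ rounds. Since $n_k\ge2^{k-\kappa}$, each arm is selected at most $C\log T$ times. Broadcasts thus cost at most $CN\log^2T$.
\end{proof}

\section{Problem~C: Independent Rewards, Unobserved Actions}

Players with private data sometimes disagree about which of two good arms is better. They then play a mixture of the coordinates of the two, and that arm can be very poor. Our protocol tolerates such disagreement. Each player watches its own rewards and, when they fall short, moves its coordinate to a fallback. A poor mixture lowers the rewards of the remaining players, so they move too.

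This procedure has an overhead polynomial in the number of players involved. We use it on a binary tree in which a node of height $h$ involves at most $2h$ players. There are only $O(N2^{-h})$ such nodes, so the overheads sum to a constant factor. Section~\ref{sec:lower} then shows that the resulting rate is nearly optimal.

\subsection{Falling back without agreement}

A \emph{list} $u$ is a finite sequence of joint arms, of which player $i$ stores only the $i$th coordinates. Let $\mu(u)$ be the average of the means of its entries, and let $\Delta(u)=\mu^\star-\mu(u)$. A \emph{cycle} plays each entry once. All procedures below have deterministic durations, so the players always agree on the schedule. Statements about a procedure are conditional on the history at its start.

Let $u$ and $w$ be lists of length $\ell$ that agree in all coordinates $i>j$, where $1\le j\le M$. Each player holds a private \emph{cap} $b_i$. Fix $B\ge2j+1$ and $\alpha,\delta\in(0,1]$. The procedure $\texttt{Repair}(u,w)$ sets $z=u$ and applies Algorithm~\ref{alg:test} to $z$ with the parameters
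\[
(\alpha_m,\delta_m)=\big(B^m\alpha,\ \tfrac12(2B)^{-m}\delta\big),\qquad m=0,1,\dots,
\]
for as long as $\alpha_m\le1$. It then returns $z$. The later tests are short and coarse, and they correct failures of the earlier ones.

\begin{algorithm}[t]
\caption{\texttt{Test}, with accuracy $\alpha$ and confidence $\delta$}\label{alg:test}
\begin{algorithmic}[1]
\STATE Let $n$ be the least multiple of $\ell$ that is at least $n(\alpha,\delta/(j+1)^2)$. No player has switched yet.
\STATE \emph{Stage $0$.} Cycle through $w$ for $n$ rounds. Player $i\le j$ sets $\theta_i$ to the minimum of $b_i$ and its average of $[X]_\alpha$.
\FOR{stage $l=1,\dots,j$}
\FOR{$n/\ell$ cycles}
\STATE Play one cycle of the current list $z$.
\STATE Player $i\le j$ computes $S_i=\sum(\theta_i-[X]_\alpha)$ over its rewards so far in this stage.
\STATE If $S_i>4(l+\one\{i\ne l\})\alpha n$, player $i$ \emph{switches}: it overwrites its coordinates of $z$ with those of $w$.
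\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

For the analysis, fix a reference value $b$ and let $\zeta=\max_i|b_i-b|$. We also allow $b$ and all $b_i$ to equal $\infty$, in which case $\zeta=0$.

\begin{lemma}\label{lem:repair}
Let $\theta=\min(b,\mu(w))$ and $z=\texttt{Repair}(u,w)$. There is a random variable $F\ge0$, with $\Pr(F>0)\le\delta$ and $\E F\le\alpha\delta$, such that:
\begin{enumerate}
\item[(i)] $\mu(z)\ge\theta-2B^2(\alpha+\zeta+F)$.
\item[(ii)] If $F=0$, $\zeta\le\alpha$ and $\mu(u)\ge\theta$, then $z=u$.
\item[(iii)] The duration is at most $\tau+\tau'$, and the expected regret is at most $\tau(\mu^\star-\theta+\zeta+\alpha)+\tau'$. Here $\tau=CB^3\alpha^{-q}\log(2/\delta)$ and $\tau'=CB\ell(1+\log_B(1/\alpha))$.
\end{enumerate}
\end{lemma}

\begin{proof}
In Steps~1 and~2 we consider one test and write $\alpha,\delta$ for its parameters. Let $\bar E$ be the largest of the $j(j+1)$ errors of Lemma~\ref{lem:clip}, one for each player $i\le j$ and each stage. Then $\Pr(\bar E>\alpha)\le\delta$ and $\E\bar E\le2\alpha$. In a stage $l\ge1$, let $D$ be the sum of $\theta-\mu_{\ba(t)}$ over the rounds of that stage so far. Since $|\theta_i-\theta|\le\max(\zeta,\bar E)$,
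\begin{equation}\label{eq:SD}
|S_i-D|\le n(\max(\zeta,\bar E)+\bar E).
\end{equation}

\emph{Step~1: A good test.} Call the test \emph{good} if $\bar E\le\alpha$ and $\zeta\le\alpha$. Then $|S_i-D|\le2\alpha n$. If $\mu(z)\ge\theta-2\alpha$ at the start, then $S_i\le4\alpha n$ throughout and nobody switches.

We claim that a good test always ends with $\mu(z)\ge\theta-2B\alpha$. If all $j$ players switch, then $z=w$ and the claim holds. Otherwise, some player $l$ has not switched by the end of stage $l$. At every cycle end in that stage, $D\le(4l+2)\alpha n$, so every $S_i$ is at most $(4l+4)\alpha n$. Hence nobody switches in stage $l$. The list is constant in that stage, and $\theta-\mu(z)\le(4l+2)\alpha\le2B\alpha$. In later stages the same list gives $S_i\le(4l+4)\alpha n$, which exceeds no threshold. So the list never changes again.

\emph{Step~2: Regret of any test.} Put
\[
Y=\mu^\star-\theta+\zeta+2\bar E+(4j+4)\alpha .
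\]
In a stage $l\ge1$, consider the last cycle end after which some player $i\le j$ has still not switched. If there is none, take the start of the stage. At that time $D\le n(\zeta+2\bar E+(4j+4)\alpha)$, by~\eqref{eq:SD}. The next cycle, if any, costs at most $2\ell$. All later cycles play $w$, and $\Delta(w)\le\mu^\star-\theta$. The stage therefore costs at most $nY+2\ell$, and so does stage $0$. A stage also costs at most $2n$. Its cost is thus at most
\[
n\min(Y,2)+2\ell\le n\big(\alpha,\delta/(j+1)^2\big)\,Y+4\ell .
\]

\emph{Step~3: The output.} Let $F=\sum_m\alpha_m\one\{\bar E_m>\alpha_m\}$. The bounds on $F$ follow from $\sum_m\delta_m\le\delta$ and $\sum_m\alpha_m\delta_m\le\alpha\delta$. Under the hypotheses of (ii), all tests are good, so Step~1 gives (ii).

If test $m$ and all later tests are good, Step~1 shows that $\theta-\mu(z)\le2B\alpha_m=2\alpha_{m+1}$ after test $m$, and that the later tests change nothing. This proves (i) when all tests are good. Otherwise, let $m$ be the last test that is not good, so that $\alpha_m\le\zeta+F$. If another test follows, then $\theta-\mu(z)\le2B^2\alpha_m$ at the end. If none follows, then $B\alpha_m>1$, and the same bound holds because $\theta-\mu(z)\le2$.

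\emph{Step~4: Summing.} There are at most $1+\log_B(1/\alpha)$ tests, each with at most $B$ stages. Moreover,
\[
n\Big(\alpha_m,\frac{\delta_m}{(j+1)^2}\Big)\le C(m+1)B^{1-mq}\alpha^{-q}\log\frac2\delta .
\]
In test $m$ we have $\E Y\le\mu^\star-\theta+\zeta+CB^{m+1}\alpha$. Since $q\ge2$ and $B\ge3$, summing over $m$ gives (iii).
\end{proof}

\subsection{Sweeping a list}

A \emph{block of height $h$} in a list of length $2^H$ is a dyadic interval of $2^h$ positions. Call the list \emph{aligned} if, for every $h$, each coordinate $i>2h$ is constant on each block of height $h$.

\begin{lemma}\label{lem:list}
There is an aligned list $U_0$ of length $2^H\le24N$ that contains every joint arm.
\end{lemma}

\begin{proof}
Let $V_0$ consist of the empty tuple. To form $V_i$, concatenate $K_i$ copies of $V_{i-1}$, using the $k$th action of player $i$ as coordinate $i$ in the $k$th copy. Then repeat the last entry until the length $\ell_i$ is a multiple of $2^{\lfloor i/2\rfloor}$. Since $K_i\ell_{i-1}\ge2^i$, we get $\ell_M\le N\prod_i(1+2^{-i/2})<12N$. Obtain $U_0$ by repeating the last entry of $V_M$ until the length is a power of two.

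Coordinate $i$ changes only where a copy of $V_{i-1}$ begins. The offset of such a copy is a sum of multiples of $\ell_{i-1},\dots,\ell_{M-1}$. If $i>2h$, all of these are divisible by $2^h$.
\end{proof}

Given $\eta,\delta\in(0,1]$, Algorithm~\ref{alg:sweep} uses
\[
B_h=4h+1,\quad\alpha_h=\eta B_h^{-4},\quad s_h=\sum_{g=1}^h4B_g^2\alpha_g .
\]
Since $\sum_{h\ge1}B_h^{-2}<1/8$, we have $s_H\le\eta/2$. At height $h$, the algorithm only copies coordinates $i\le2h$, position by position, between the halves of a block. This preserves alignment, so every call to \texttt{Repair} is valid.

\begin{algorithm}[t]
\caption{$\texttt{Sweep}(U,(b_i),\eta,\delta)$}\label{alg:sweep}
\begin{algorithmic}[1]
\STATE Work on a copy of the aligned list $U$.
\FOR{$h=1,\dots,H$}
\FOR{each block of height $h$, with halves $u$ and $w$}
\STATE Run $u'\gets\texttt{Repair}(u,w)$ and $w'\gets\texttt{Repair}(w,u)$, with $j=\min(2h,M)$, $B=B_h$, caps $b_i-s_{h-1}$, accuracy $\alpha_h$ and confidence $\delta B_h^{-2}$.
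\STATE Replace $(u,w)$ by $(u',w')$.
\ENDFOR
\ENDFOR
\STATE Return the resulting list $U'$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:sweep}
With $b$ and $\zeta$ as above, put $\zeta'=2HB_H^2(\zeta-\alpha_H)_+$. Let $G$ be the average of $\max(\Delta_{\ba},\mu^\star-b)$ over the entries $\ba$ of $U$.
\begin{enumerate}
\item[(i)] $\Delta(U')\le G+\eta/2+X$ for some $X\ge0$ with $\E X\le\delta\eta+\zeta'$.
\item[(ii)] Suppose $\zeta\le\alpha_H$, and fix an entry $\ba$ of $U$. The following holds with probability at least $1-\delta$. If $b=\infty$, then $\mu(U')\ge\mu_{\ba}-\eta/2$. If $b\le\mu_{\ba}$, then $\mu(U')\ge b-\eta/2$ and $U'$ contains $\ba$.
\item[(iii)] The duration is at most $\tau+\tau'$, and the expected regret is at most $\tau(G+\eta+\zeta')+\tau'$. Here $\tau=CN\eta^{-q}\log(2/\delta)$ and $\tau'=CN\log^2N\log(2/\eta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
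\emph{Step~1: Average gap.} Let $Q_h$ be the average of $\max(\Delta(y),\mu^\star-b+s_h)$ over the blocks $y$ of height $h$, just after that height is processed. Then $Q_0=G$. A call at height $h$ with fallback $w$ has
\[
\mu^\star-\theta=\max(\Delta(w),\mu^\star-b+s_{h-1}).
\]
Each block of height $h-1$ is the fallback exactly once, so these values average to $Q_{h-1}$. By Lemma~\ref{lem:repair}(i), the output $z$ of the call satisfies
\[
\max(\Delta(z),\mu^\star-b+s_h)\le\mu^\star-\theta+s_h-s_{h-1}+x,
\]
where $x=2B_h^2((\zeta-\alpha_h)_++F)$. Let $X$ be the sum over heights of the average of $x$ at that height. Convexity of the maximum gives $Q_h\le G+s_h+X$ for all $h$. Also $\E X\le\zeta'+2\delta\sum_h\alpha_h\le\zeta'+\delta\eta$. This proves (i).

\emph{Step~2: One path.} With probability at least $1-\delta$, we have $F=0$ in all $2H$ calls on blocks that contain the position of $\ba$. On this event, each of these calls returns a list of mean at least $\theta-(s_h-s_{h-1})$.

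If $b=\infty$, Lemma~\ref{lem:repair}(ii) shows that the better half is unchanged. The other half ends at most $s_h-s_{h-1}$ below it. By induction, the block of height $h$ has mean at least $\mu_{\ba}-s_h$.

If $b\le\mu_{\ba}$, suppose inductively that the half containing $\ba$ has mean at least $b-s_{h-1}$. This half is unchanged, by Lemma~\ref{lem:repair}(ii). The call on the other half has $\theta=b-s_{h-1}$. So the block keeps $\ba$ and has mean at least $b-s_h$. This proves (ii).

\emph{Step~3: Cost.} There are at most $48N2^{-h}$ calls at height $h$, on lists of length $2^{h-1}$. Apply Lemma~\ref{lem:repair}(iii), using $\E Q_{h-1}\le G+2\eta+\zeta'$ and $\zeta\le\eta+\zeta'$. Claim (iii) follows from
\[
\sum_{h\ge1}2^{-h}B_h^{3+4q}\log(2B_h^2/\delta)\le C\log(2/\delta)
\]
and $\sum_{h\le H}B_h(5+\log_{B_h}(1/\eta))\le CH^2\log(2/\eta)$.
\end{proof}

\subsection{The protocol}

Each phase of Algorithm~\ref{alg:main} makes two sweeps. The first has no cap and serves only to estimate the best mean. The second uses that estimate as its cap. It raises the average of the list to nearly the best mean while keeping the best entry in place.

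\begin{algorithm}[t]
\caption{\texttt{mHT-Sweep} (stopped after $T$ rounds)}\label{alg:main}
\begin{algorithmic}[1]
\STATE Let $\kappa=\lceil\rho\log_2(T/N)\rceil$, $\eta_k=2^{-k}$, $\delta_k=(\eta_\kappa/\eta_k)^q$.
\FOR{$k=0,\dots,\kappa-1$}
\STATE $V\gets\texttt{Sweep}(U_k,\infty,\eta_k,\delta_k)$.
\STATE With $\alpha_H=\eta_kB_H^{-4}$, play the fewest cycles of $V$ that last at least $n(\alpha_H,\delta_k/M)$ rounds. Player $i$ sets $b_i$ to its average of $[X]_{\alpha_H}$.
\STATE $U_{k+1}\gets\texttt{Sweep}(U_k,(b_i),\eta_k,\delta_k)$.
\ENDFOR
\STATE Cycle through $U_\kappa$ in all remaining rounds.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Under~\eqref{eq:moment}, for $T\ge N$, \texttt{mHT-Sweep} satisfies
\begin{equation}\label{eq:upper}
R_T\le C\Phi+CN\log^2N\,\log^2(2T/N).
\end{equation}
If the optimum is unique and $\Delta_{\min}$ is the least positive gap, then also $R_T\le CN(N/\Delta_{\min})^q\log T$.
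\end{theorem}

\begin{proof}
Gaps are nonnegative, so we may let all phases run to completion, even beyond round $T$. Write $Z_k=\Delta(U_k)$.

\emph{Step~1: One phase.} Condition on the history before phase $k$, and abbreviate $\eta=\eta_k$ and $\delta=\delta_k$. Take $b=\mu(V)\le\mu^\star$ as the reference value of the second sweep. Lemma~\ref{lem:clip} gives $\Pr(\zeta>\alpha_H)\le\delta$ and $\E\zeta'\le2HB_H^2\alpha_H\delta\le\delta\eta$.

By Lemma~\ref{lem:sweep}(i), $\mu^\star-b\le Z_k+\eta/2+X_1$, where $\E X_1\le\delta\eta$. So the second sweep always has $G\le2Z_k+\eta/2+X_1$. Apply Lemma~\ref{lem:sweep}(ii) to the best entry of $U_k$. On an event $\mathcal E$ of probability at least $1-\delta$, every entry $\ba$ has $\mu^\star-b\le\Delta_{\ba}+\eta/2$, and then $G\le Z_k+\eta/2$. Hence
\begin{equation}\label{eq:rec}
Z_{k+1}\le(1+\one_{\mathcal E^c})Z_k+\eta+X,
\end{equation}
where $X\ge0$ and $\E X\le3\delta\eta$. If $U_k$ contains $\ba^\star$, apply Lemma~\ref{lem:sweep}(ii) to both sweeps. With probability at least $1-3\delta$, the list $U_{k+1}$ contains $\ba^\star$ and $Z_{k+1}\le\eta=2\eta_{k+1}$.

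Since $B_H^{4q}\log(2M)\le CN$, the estimation step lasts at most $CN\eta^{-q}\log(2/\delta)$ rounds. With Lemma~\ref{lem:sweep}(iii), the expected regret of the phase is at most
\begin{equation}\label{eq:phase}
CN\eta^{-q}\log(2/\delta)(Z_k+\eta)+C(k+1)N\log^2N .
\end{equation}

\emph{Step~2: Failures.} Let $\cG_k$ be the event that, for all $l\le k$, the list $U_l$ contains $\ba^\star$ and $Z_l\le2\eta_l$. Then $\cG_0$ is certain and $\Pr(\cG_k\setminus\cG_{k+1})\le3\delta_k$. Since $q\ge2$,
\[
\Pr(\cG_k^c)\le3\sum_{l<k}\delta_l\le\delta_k .
\]
Put $y_k=\E[Z_k\one_{\cG_k^c}]$. Using~\eqref{eq:rec} on $\cG_k^c$ and on $\cG_k\setminus\cG_{k+1}$ gives
\[
y_{k+1}\le(1+\delta_k)y_k+(1+15+3)\,\delta_k\eta_k .
\]
We have $\sum_{k<\kappa}\delta_k\le1/3$ and $\sum_{k<\kappa}\delta_k\eta_k\le\eta_\kappa$. So $y_k\le27\eta_\kappa$, and $\E Z_k\le29\eta_k$ for all $k\le\kappa$.

\emph{Step~3: Summing.} By~\eqref{eq:phase}, the phases cost at most
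\[
CN\sum_{k<\kappa}(\kappa-k)\eta_k^{1-q}+C\kappa^2N\log^2N .
\]
The first term is at most $CN\eta_\kappa^{1-q}\le C\Phi$. The remaining rounds, including an incomplete last cycle, cost at most $29T\eta_\kappa+48N\le C\Phi$. This proves~\eqref{eq:upper}.

\emph{Step~4: Unique optimum.} Let $k$ be the least integer with $2\eta_k<2^{-H}\Delta_{\min}$. Then $N\le\eta_k^{-1}\le CN/\Delta_{\min}$. If $k>\kappa$, then $R_T\le2T\le2N\eta_k^{-q}$. Otherwise, on $\cG_k$ every entry of $U_k$ equals $\ba^\star$, and no other arm is played afterwards. The earlier phases last at most $CN\eta_k^{-q}\log T$ rounds. The event $\cG_k^c$ costs at most $2T\delta_k\le2N\eta_k^{-q}$.
\end{proof}

\subsection{Private samples cannot be pooled}\label{sec:lower}

We will hide one slightly better arm among identical ones. The likelihood ratio that any one player's samples assign to an arm stays close to $1$. The product of the $M$ ratios can still be very large. Moreover, the players influence each other whenever they hit the better arm, so they are not independent under that instance. The next lemma deals with both difficulties.

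A \emph{system} with parameters $\gamma,\omega\in(0,1)$ and $n\ge1$ consists of the following objects.
\begin{itemize}
\item Independent, finitely valued samples $Y^i_t$, for $i\le M$ and $t\le T$. They are revealed one per \emph{step}, ordered by round and then by player. Step $s$ belongs to round $t(s)$ and player $i(s)$. The first $s$ samples generate $\cF_s$, and those among them that belong to player $i$ generate $\cF^i_s$.
\item Actions $a_i(t)\in\mathcal A_i$, each a function of $Y^i_1,\dots,Y^i_{t-1}$.
\item For each step, a function $\xi_s$ of its sample, with $\E\xi_s=0$, $|\xi_s|\le\omega$ and $\E\xi_s^2\le\omega/n$.
\item For each arm $\ba$, $\cF_{s-1}$-measurable indicators $\chi^{\ba}_s\le\one\{\ba(t(s))=\ba\}$ that are nonzero in at most $n$ rounds.
\end{itemize}
We require that the products
\[
L^{\ba,i}_s=\prod_{r\le s:\ i(r)=i}(1+\chi^{\ba}_r\xi_r)
\]
always satisfy $|\log L^{\ba,i}_s|\le\gamma/4$. Put $L^{\ba}_s=\prod_iL^{\ba,i}_s$.

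\begin{lemma}\label{lem:key}
Let $C_0=2e^6$. There is an absolute constant $c_0>0$ with the following property. Suppose that $\gamma\le1/24$ and $\omega\log(eMK)\le c_0e^{1/(12\gamma)}$. Then, in every system, for every step $r$ and all $\cF^i_{r-1}$-measurable $\varphi_i\in[0,1]$,
\begin{equation}\label{eq:key}
\sum_{\ba}\E\Big[\chi^{\ba}_rL^{\ba}_{r-1}\prod_i\varphi_i\Big]\le C_0e^{-\lambda/2},
\end{equation}
where $\lambda=\sum_i\E(1-\varphi_i)$.
\end{lemma}

Only the case $\varphi_i\equiv1$ is used later. The weights make the induction possible.

\begin{proof}
Call a player \emph{active} if at least one of its samples is random. We induct on the number of active players. The induction hypothesis is used only in Step~4, and only if an active player exists.

\emph{Step~1: A cut time.} For $k\in\mathcal A_i$ and $0\le s<r$, define
\begin{align*}
m_{i,k}(s)&=\E[\varphi_i\one\{a_i(t(r))=k\}\mid\cF^i_s],\\
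d_i(s)&=1-\max_km_{i,k}(s),\qquad\Lambda(s)=\sum_i\E d_i(s).
\end{align*}
By independence, $m_{i,k}$ is an $(\cF_s)$-martingale that moves only at the steps of player $i$. Hence $\Lambda$ is nonincreasing, and $\Lambda(r-1)=\lambda$. Let $r_0$ be the first $s$ with
\[
\Lambda(s)\le\Lambda_1:=6\lambda+1/\gamma .
\]
This time is deterministic. Since $\sum_km_{i,k}\le1$, separating the largest term gives
\begin{equation}\label{eq:min}
\sum_k\min(m_{i,k},1-m_{i,k})\le2d_i .
\end{equation}

\emph{Step~2: After the cut.} Let $g(x)=x+\gamma\min(x,1-x)$, a concave map of $[0,1]$ to itself. Fix $\ba$. For $s\ge r_0$, put $P_i(s)=L^{\ba,i}_s/L^{\ba,i}_{r_0}\in[1-\gamma,1+\gamma]$. Abbreviate $m_i=m_{i,a_i}$ and define
\[
Z_i(s)=\begin{cases}(1+\gamma)m_i(s),&m_i(r_0)\le\frac12,\\ P_i(s)-(1-\gamma)(1-m_i(s)),&m_i(r_0)>\frac12.\end{cases}
\]
In both cases $Z_i$ is a martingale, $Z_i\ge P_im_i\ge0$, and $Z_i(r_0)=g(m_i(r_0))$. Only one $Z_i$ moves at each step, so $\prod_iZ_i$ is a martingale too. Also $\chi^{\ba}_r\prod_i\varphi_i\le\prod_im_i(r-1)$. Therefore the left side of~\eqref{eq:key} is at most $\sum_{\ba}\E\Psi^{\ba}_{r_0}$, where for $s\le r_0$
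\begin{align*}
f_{i,k}(s)&=\E[g(m_{i,k}(r_0))\mid\cF^i_s],\\
\Psi^{\ba}_s&=L^{\ba}_s\prod_if_{i,a_i}(s).
\end{align*}
By concavity, $m_{i,k}\le f_{i,k}\le g(m_{i,k})$. By~\eqref{eq:min} and $\gamma\le1/24$,
\begin{equation}\label{eq:start}
\begin{split}
\sum_{\ba}\Psi^{\ba}_0&\le\prod_i\big(\E\varphi_i+2\gamma\,\E d_i(r_0)\big)\\
&\le e^{-\lambda+2\gamma\Lambda_1}\le e^{2-\lambda/2}.
\end{split}
\end{equation}

\emph{Step~3: Drift before the cut.} Let $\ent$ be the binary entropy. Fix $\ba$ and a step $1\le s\le r_0$, and let $\E'$ denote expectation given $\cF_{s-1}$. Write $i=i(s)$ and
\[
f=f_{i,a_i}(s),\quad\bar f=\E'f,\quad W=\prod_{j\ne i}f_{j,a_j}(s-1).
\]
Define
\[
I_s=\sum_k\big(\ent(f_{i,k}(s-1))-\E'\ent(f_{i,k}(s))\big).
\]
This variable is $\cF^i_{s-1}$-measurable and does not depend on $\ba$. All its terms are nonnegative. The term $k=a_i$ is the sum of the two nonnegative quantities
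\[
\E'\Big[f\log\frac f{\bar f}\Big]\quad\text{and}\quad\E'\Big[(1-f)\log\frac{1-f}{1-\bar f}\Big].
\]
For $0<x\le1/\omega$, Jensen's inequality gives
\[
x\,\E'[\xi_sf]\le\E'\Big[f\log\frac f{\bar f}\Big]+\bar f\log\E e^{x\xi_s}\le I_s+\bar f\,\frac{x^2\omega}n .
\]
Since $\E'[\xi_sf]=\E'[-\xi_s(1-f)]$, the final bound also holds with $1-\bar f$ in place of $\bar f$. Take $x=\sqrt W/\omega$ and use $\min(\bar f,1-\bar f)\le2\bar f(1-\bar f)$. We obtain
\begin{align*}
\E'\Psi^{\ba}_s&=\Psi^{\ba}_{s-1}+\chi^{\ba}_sL^{\ba}_{s-1}W\,\E'[\xi_sf]\\
&\le(1+\pi^{\ba}_s)\Psi^{\ba}_{s-1}+\omega\chi^{\ba}_sL^{\ba}_{s-1}\sqrt W\,I_s,
\end{align*}
where $\pi^{\ba}_s=(2/n)\chi^{\ba}_s(1-\bar f)\sqrt W$. If $W=0$ or $\bar f\in\{0,1\}$, this inequality is trivial.

Let $y_j$ be the value of $\sqrt{f_{j,a_j}}$ at the start of the current round. Before step $s$, players $j\ge i$ have not yet received their samples of this round. Hence
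\[
(1-\bar f)\sqrt W\le2(1-y_i)\prod_{j>i}y_j .
\]
The sum of the right side over $i$ telescopes to at most $2$. At most $n$ rounds contribute, so $\sum_s\pi^{\ba}_s\le4$.

Multiply $\Psi^{\ba}_s$ by the predictable factor $\prod_{s'\le s}(1+\pi^{\ba}_{s'})^{-1}$, which lies in $[e^{-4},1]$, and sum the drifts. Since $f_{j,k}\le1-(1-\gamma)d_j$, we have $\sqrt{f_{j,k}}\le1-d_j/3$. It follows that
\begin{equation}\label{eq:drift}
e^{-4}\sum_{\ba}\E\Psi^{\ba}_{r_0}\le\sum_{\ba}\Psi^{\ba}_0+\omega\sum_{s=1}^{r_0}A_s,
\end{equation}
where
\[
A_s=\sum_{\ba}\E\Big[\chi^{\ba}_sL^{\ba}_{s-1}I_s\prod_{j\ne i(s)}\Big(1-\frac{d_j(s-1)}3\Big)\Big].
\]

\emph{Step~4: Removing one player.} If $i=i(s)$ is not active, then $I_s=0$. Otherwise, condition on all samples of player $i$. This fixes $I_s$ and leaves the laws of the other samples unchanged. Bound $L^{\ba,i}_{s-1}$ by $2$. Then replace player $i$'s variables $\xi$ by $0$, keeping all the indicators $\chi$ as they were. What remains is a system with the same parameters and one active player fewer. Apply the induction hypothesis to it at step $s$, with weights $1-d_j(s-1)/3$ for $j\ne i$ and weight $1$ for $i$. This gives
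\[
A_s\le2C_0\,e^{-(\Lambda(s-1)-1)/6}\,\E I_s .
\]

\emph{Step~5: Entropy budget.} Put $\mathcal H(s)=\sum_{j,k}\E\,\ent(f_{j,k}(s))$, so that $\E I_s=\mathcal H(s-1)-\mathcal H(s)$. With $y=\min(f,1-f)$ we have
\[
\ent(f)\le y\log(e/y)\le y\log(MK)+1/(MK).
\]
If $m\le f\le g(m)$, then $y\le(1+\gamma)\min(m,1-m)$. So~\eqref{eq:min} gives $\mathcal H(s)\le3\Lambda(s)\log(MK)+1$.

Group the steps $s\le r_0$ by the integer $x=\lceil\Lambda(s-1)\rceil$, which exceeds $\Lambda_1$. Each group is an interval. On it, $\sum\E I_s$ telescopes to at most $3x\log(eMK)$. Hence, for an absolute constant $C_1$,
\begin{align*}
\sum_{s\le r_0}A_s&\le6C_0\log(eMK)\sum_{x>\Lambda_1}xe^{-(x-2)/6}\\
&\le C_0C_1\log(eMK)\,e^{-\Lambda_1/12}.
\end{align*}
Now $\Lambda_1/12=\lambda/2+1/(12\gamma)$. By~\eqref{eq:start} and~\eqref{eq:drift}, the left side of~\eqref{eq:key} is at most $(e^6+e^4c_0C_0C_1)e^{-\lambda/2}$. The choice $c_0=1/(2e^4C_1)$ closes the induction.
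\end{proof}

\begin{theorem}\label{thm:lower}
Let
\begin{equation}\label{eq:J}
J=1+\log\frac{\log(eMK)}{\log(eM)} .
\end{equation}
For all action sets and all $T\ge N\log(eM)$,
\[
\cR^C_T\ge\frac{c\,\Phi}{J\,(\log(eM))^{1/(1+\varepsilon)}} .
\]
\end{theorem}

\begin{proof}
If $N<18C_0$, then $M$ is bounded by an absolute constant and Lemma~\ref{lem:pool} suffices. So assume $N\ge18C_0$.

\emph{Step~1: Instances.} Put $\beta=\log(eM)$, $c_1=\min(c_0,1/96)$ and
\[
\gamma=\frac1{24J},\quad\omega=\frac{c_1\gamma}\beta,\quad n=\Big\lceil\frac{8C_0T}N\Big\rceil,\quad p=\frac\beta n .
\]
Then $p\le1/4$ and $n\le9C_0T/N\le T/2$. Every reward has the form $(2p)^{-1/(1+\varepsilon)}Y$ with $Y\in\{0,1\}$. Under $\Pr_0$, the variable $Y$ has mean $p$ on all arms. Under $\Pr_{\ba}$, it has mean $(1+\omega)p$ on arm $\ba$ and mean $p$ elsewhere. These instances satisfy~\eqref{eq:moment}, and the gaps under $\Pr_{\ba}$ are at least $\omega p^\rho/2$. We will bound the regret averaged over $\ba$. We may therefore fix all random seeds and assume that the protocol is deterministic.

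\emph{Step~2: A system.} Under $\Pr_0$, the samples are independent. Let $\xi_s=\omega(Y-p)/(1-p)$, where $Y$ is the sample of step $s$. Then $1+\xi_s$ is the likelihood ratio of the two Bernoulli laws. We have $|\xi_s|\le\omega$ and $\E_0\xi_s^2\le2\omega^2p\le\omega/n$.

Set $\chi^{\ba}_s=1$ exactly when three conditions hold: $\ba$ is played in round $t(s)$; it was played in fewer than $n$ earlier rounds; and $\max_i|\log L^{\ba,i}_{s-1}|\le\gamma/8$. A sample $Y=1$ raises a logarithm by at most $\omega$. A sample $Y=0$ lowers it by at most $4\omega p\le\omega$. Since $\omega\le\gamma/8$, the logarithms stay in $[-\gamma/4,\gamma/4]$, and we have a system. Lemma~\ref{lem:key} applies, because
\[
\omega\log(eMK)=c_1\gamma e^{J-1}\le c_0e^{2J}=c_0e^{1/(12\gamma)} .
\]

Once the second or third condition fails, it fails forever. So on $\{\chi^{\ba}_r=1\}$, the density of $\Pr_{\ba}$ with respect to $\Pr_0$ on $\cF_{r-1}$ is $L^{\ba}_{r-1}$. Let $\tilde n_{\ba}$ count the rounds whose first step $r$ has $\chi^{\ba}_r=1$. Lemma~\ref{lem:key} with $\varphi_i\equiv1$ gives
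\begin{equation}\label{eq:hits}
\sum_{\ba}\E_{\ba}\tilde n_{\ba}\le C_0T .
\end{equation}

\emph{Step~3: The ratios rarely leave their range.} Under $\Pr_{\ba}$, draw each player's first $n$ samples of arm $\ba$ in advance. Let $O_i$ be the number of ones drawn for player $i$. It is binomial with mean at most $2\beta$, so
\[
\Pr\nolimits_{\ba}(O_i>8\beta)\le e^{2\beta(e-1)-8\beta}\le(eM)^{-4}.
\]
Thus all $O_i$ are at most $8\beta$ with probability at least $7/8$. On this event, $|\log L^{\ba,i}_s|\le\omega(O_i+4\beta)\le12c_1\gamma\le\gamma/8$ at all times. The third condition then never fails, and $\tilde n_{\ba}=\min(n_{\ba}(T),n)$.

\emph{Step~4: Regret.} By Step~3, Markov's inequality and~\eqref{eq:hits},
\[
\frac1N\sum_{\ba}\Pr\nolimits_{\ba}(n_{\ba}(T)\ge n)\le\frac18+\frac{C_0T}{Nn}\le\frac14 .
\]
The average regret is therefore at least
\[
\frac34\cdot\frac T2\cdot\frac{\omega p^\rho}2\ge\frac{cT}{J\beta}\Big(\frac{\beta N}T\Big)^\rho=\frac{c\,\Phi}{J\beta^{1-\rho}} .\qedhere
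\]
\end{proof}

\begin{corollary}
For $T\ge N\log^5(eN)$ we have $cM^{-\rho}\Phi\le\cR^B_T\le CM^{-\rho}\Phi$ and
\[
\frac{c\,\Phi}{\min\{M^\rho,\ J\log^{1-\rho}(eM)\}}\le\cR^C_T\le C\Phi .
\]
The denominator is $O((\log\log N)^2)$. If $K\le M^{O(1)}$ and $\varepsilon$ is fixed, then $\cR^C_T/\cR^B_T=M^{\rho-o(1)}$ as $M\to\infty$.
\end{corollary}

\begin{proof}
Let $x=T/N$. Then $\log N\le x^{1/5}$ and $M\le\log_2N\le2x^{1/5}$. The additive term of~\eqref{eq:upper} is at most $CNx^{1/2}\le C\Phi$. That of Theorem~\ref{thm:B} is at most $CNx^{2/5}\le CN\sqrt{x/M}\le CM^{-\rho}\Phi$. The lower bounds are Lemma~\ref{lem:pool} and Theorem~\ref{thm:lower}. Finally, $J$ and $\log(eM)$ are both $O(\log\log N)$, and $J$ is bounded when $K\le M^{O(1)}$.
\end{proof}

\section{Conclusion}

In the worst case, a team with private rewards and hidden actions can do as well as a team with a common reward, up to a constant that depends only on the tail exponent. It cannot do much better, although it holds $M$ times as many samples. Observed actions make those samples usable and divide the regret by $M^{\varepsilon/(1+\varepsilon)}$. The gap between Problems~B and~C thus lies in the number of players, while their dependence on the horizon is the same.

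Some questions remain. Our two bounds for Problem~C differ by a factor of up to $J\log^{1-\rho}(eM)$, and we do not know which is closer to the truth. The protocols use $\varepsilon$, $v$ and $T$, whereas the protocol of~\cite{feng} for Problem~C does not need $T$. Restarting on doubling horizons preserves the leading term of~\eqref{eq:upper}. Finally, we have not optimized the constants or the coefficient of $\log T$ in Theorem~\ref{thm:upper}, and we have not tested the protocols numerically.

\end{document}
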